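\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Approximation--Horizon Trade-off for Sum-Max Routing with Operational Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the optimal reward can be learned from aggregate bandit feedback when tasks are routed to at most $M$ of $K$ experts, with sum-max rewards and two-sided constraints. We determine the trade-off when group quotas must hold in every round. For $K\ge M^3$, the worst-case number of rounds needed to earn a fraction $\alpha\in(1/2,1)$ of the best team's reward is
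\[
K^{\widetilde\Theta\left(\sqrt{M(2\alpha-1)/(1-\alpha)}\right)},
\]
over the whole range from polynomial horizons to exhaustive search. For fixed $\alpha$ the exponent is $\Theta(\sqrt M)$. The lower bound is unconditional and holds for a fixed coverage function observed without noise. So no learner beats $1/2$ by a constant within a polynomial horizon, even with unlimited computation. The upper bound holds for every adversarial sum-max sequence, whereas general submodular rewards need a number of rounds exponential in $M$. When the constraints apply only to time averages, we earn a fraction $1-\varepsilon$ of the reward of the best feasible distribution over teams after $K^{O(\sqrt{M\log(1/\varepsilon)})}\,\mathrm{poly}(1/\varepsilon)$ rounds. This separates the two forms of operational control.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the statistical limits of routing tasks to small teams of experts. The learner sees one number per round and must respect lower and upper limits on the use of the experts. The basic question is what share of the best team's reward can be secured, and after how many rounds.

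\paragraph{A motivating example.}
A crowdsourcing platform staffs every task with $M$ roles, such as a translator, a domain specialist and a reviewer. Each role must be filled by exactly one worker from its own pool. If $V_{k,i}\ge0$ is the ability of worker $i$ in skill $k$, a team $A$ earns
\[
r(A)=\sum_{k=1}^N\max_{i\in A}V_{k,i},
\]
and only this total is reported. Replacing one worker at a time leads to a team with half the optimal reward. Trying every team finds the optimum, but takes $(K/M)^M$ rounds. We ask what lies between these extremes.

Zhou and Huang~\cite{ZH26} introduced sum-max routing with two-sided constraints. They constrain time averages, sample teams from a multinomial distribution, and compete with the best multinomial policy that satisfies a linear surrogate of the constraints. Their method builds on Pasteris et al.~\cite{PRVC24}, who showed that unconstrained multinomial sampling learns a fraction $1-1/e$ of the best team's reward. Zhou and Huang close by asking for other ways to generate teams that control the constraints more tightly. We consider all such mechanisms at once, and we compare them with the best feasible team.

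Both directions of the question need a new argument. The standard hard instances for submodular maximization hide a good team behind a flat region, where the reward does not change until a query contains a constant fraction of that team. With sum-max rewards such a region cannot hide a constant gain, as our upper bound shows. In the other direction, the concave relaxation behind multinomial routing can itself lose a factor $1-1/e$, however long one learns.

The key observation is that both directions are governed by one family of polynomials. Move from a team $B$ towards a team $A$ by making each exchange independently with probability $z$. The probability of missing a given set of experts is then either zero or $z^b(1-z)^a$ with $a+b\le M$. Teams near $B$ reveal the first Taylor coefficients at $z=0$. The learner can extrapolate from these coefficients unless some bounded combination of such polynomials vanishes to high order at $0$ and is still large further along. We show that such combinations can also be turned into hard instances, and we determine their largest possible order of vanishing up to a logarithmic factor.

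Our contributions are threefold. First, we give \textbf{OMD-Extrapolation}, which satisfies arbitrary two-sided group quotas in every round. It attains ratio $\alpha$ with average regret $K^{\widetilde O(\sqrt{M\kappa})}T^{-1/2}$, where $\kappa=(2\alpha-1)/(1-\alpha)$. Second, we prove that $K^{\Omega(\sqrt{M\kappa})}$ rounds are necessary in the example above. The two bounds also show that the minimax average regret against the exact optimum decays only like $M/(\log_K T)^2$, up to a logarithm of this quantity. Third, in the long-run model of~\cite{ZH26} we compete with every feasible distribution over teams, and the regret decays exponentially in $(\log_KT)^2/M$. All results concern the number of rounds. Our algorithms do not run in polynomial time.

\section{Related Work}

\paragraph{Sum-max and submodular bandits.}
Pasteris et al.~\cite{PRVC24} obtain cumulative $(1-1/e)$-regret $\widetilde O(\sqrt{MKT})$ under a cardinality bound. Their barrier to a better ratio is computational, like that of Feige~\cite{Feige98} for maximum coverage. The ratio $1-1/e$ is also learnable for general monotone submodular rewards, under a cardinality bound~\cite{NT26} and over the independent sets of a matroid~\cite{WZ26,QA26}. In our example it is therefore learnable within a polynomial horizon if roles may be left vacant. Simchowitz et al.~\cite{SJR16} prove lower bounds of order $\binom KM$ for identifying the best team when $N=1$, but the reward gap in those instances is exponentially small in $M$.

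\paragraph{Optimization with feasible queries.}
For general monotone submodular functions, Feige and Tennenholtz~\cite{FT17} show that $1/2$ is the optimal ratio with polynomially many queries of size exactly $M$. Beating it by a constant takes a number of queries exponential in $M$. Pedramfar and Aggarwal~\cite{PA27} determine the corresponding thresholds for matroid bases and convex sets, with curvature and weak diminishing returns. For coverage functions, Feige and Tennenholtz beat $1/2$ with polynomially many queries of size $M$. Our lower bound shows that this advantage of coverage functions disappears on the bases of a partition matroid. Other lower bounds for maximizing coverage functions assume an inexact oracle~\cite{HS16} or passive samples~\cite{BRS17}. We know of no earlier superpolynomial lower bound with a constant gap for exact adaptive queries. Coverage functions with a small universe can be reconstructed from unrestricted queries~\cite{CH12}. We assume no bound on the universe.

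\paragraph{Polynomial approximation and online learning.}
The exponent $\sqrt M$ is familiar from approximate inclusion--exclusion~\cite{LN90,KLS96}, of which Lemma~\ref{lem:extra}(b) is a form. Our use of harmonic measure follows work on polynomials with bounded coefficients~\cite{BE97,BEK99}. The quadratically spaced nodes in our lower bound come from dual polynomials for OR~\cite{Spalek08,BT13}. Bounding high powers by means of a diffusive factor is an idea from the stability theory of difference schemes~\cite{Thomee65}. Playing a stationary distribution is borrowed from swap-regret algorithms~\cite{BM07}.

\section{Problem Setup}
\label{sec:setup}

There are $K$ experts, and a team is a subset of $[K]$ of size at most $M$, where $2\le M\le K$. The rewards $r_1,\dots,r_T:2^{[K]}\to[0,1]$ are fixed in advance and unknown. In round $t$ the learner plays a team $A_t$. It observes only a number $Y_t\in[0,1]$ with conditional mean $r_t(A_t)$. Exact feedback, $Y_t=r_t(A_t)$, is a special case.

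\paragraph{Sum-max reward.}
Each reward has the form $r_t(A)=\sum_{k=1}^N\max_{i\in A}V_{t,k,i}$, with $V_t\ge0$ and $r_t(\emptyset)=0$. The number of skills $N$ is arbitrary.

\paragraph{Operational constraints.}
Expert $i$ has a known cost vector $c_i\in[0,\bar c]^d$, and round $t$ costs $\ell_t=\sum_{i\in A_t}c_i$. The target is a box $S=\prod_{j=1}^d[l_j,u_j]$. We consider two forms of control.

Under \emph{per-round quotas}, the experts are partitioned into groups $G_1,\dots,G_d$, the $j$th cost counts the members of $G_j$, and $\ell_t\in S$ is required in every round. The learner must therefore play in
\[
\cF=\{A\subseteq[K]:\ |A|\le M,\ \ l_j\le|A\cap G_j|\le u_j\ \text{for all }j\},
\]
which we assume nonempty. This includes the constraints $|A|\le M$ and $|A|=M$. It also includes the \emph{one-per-role} family, which has $M$ groups of size $K/M$ and $l_j=u_j=1$.

Under \emph{long-run constraints}, as in~\cite{ZH26}, the costs are arbitrary, every team may be played, and only the average cost has to approach $S$.

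\paragraph{Benchmark and performance criteria.}
Under per-round quotas, $\OPT=\max_{A\in\cF}\frac1T\sum_tr_t(A)$. Under long-run constraints, let $\mathcal P$ be the set of all distributions over teams whose expected cost lies in $S$. We assume it is nonempty and set $\OPT=\max_{P\in\mathcal P}\frac1T\sum_t\E_{A\sim P}r_t(A)$. This benchmark dominates both multinomial benchmarks of~\cite{ZH26}. We measure
\[
\cR_1^\alpha(T)=\alpha\,\OPT-\frac1T\sum_{t=1}^T\E\,r_t(A_t),
\qquad
\cR_2(T)=\E\,\mathrm{dist}\Bigl(\frac1T\sum_{t=1}^T\ell_t,\ S\Bigr).
\]
For $\alpha\in(1/2,1)$ we write
\begin{equation}
\kappa=\frac{2\alpha-1}{1-\alpha},\qquad
\mu=\min\{\kappa,1/\kappa\},\qquad
\Lambda=9+2|\log_2\kappa|.
\label{eq:kappa}
\end{equation}
Thus $1-\alpha=1/(2+\kappa)$. As $\kappa$ runs over $[1/M,M]$, the ratio runs from $\frac12+\frac1{4M+2}$ to $1-\frac1{M+2}$.

\section{OMD-Extrapolation}
\label{sec:algorithm}

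The algorithm probes teams close to its current one. From these probes it estimates the value of moving a fraction $x$ of the way towards every other feasible team.

\subsection{Reward and Constraint Reduction}

We use three lemmas, proved in Appendix~\ref{app:aux}. The first is the standard identification of sum-max and coverage functions.

\begin{lemma}[Level sets]\label{lem:level}
A function $r:2^{[K]}\to[0,1]$ is sum-max if and only if there is a random set $D\subseteq[K]$ with $r(A)=\Pr(A\cap D\ne\emptyset)$ for all $A$.
\end{lemma}

The second lemma joins any two feasible teams by a cube of feasible teams.

\begin{lemma}[Exchanges]\label{lem:exchange}
Let $A,B\in\cF$. The set $A\triangle B$ can be split into $p\le M$ nonempty pieces $E_1,\dots,E_p$, each with at most one element of $A$ and at most one of $B$, such that
\[
B_J:=B\,\triangle\bigcup_{j\in J}E_j\in\cF\qquad\text{for every }J\subseteq[p].
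\]
Let $J$ contain each index independently with probability $z$. For every $D\subseteq[K]$, the polynomial $P_D(z)=\Pr(B_J\cap D=\emptyset)$ is either zero or equal to $z^b(1-z)^a$, where $a=|A\cap D|$, $b=|B\cap D|$ and $a+b\le M$. Moreover, the expected reward $\Psi_t(A,B;z):=\E\,r_t(B_J)$ satisfies
\begin{equation}
\Psi_t(A,B;x)\ge x\,r_t(A)+(1-x)^2r_t(B)\qquad\text{for }x\in[0,1].
\label{eq:progress}
\end{equation}
\end{lemma}

We fix one such splitting for each pair $(A,B)$. The third lemma recovers $P_D(x)$ from a few Taylor coefficients at zero. Call a linear functional $\cL$ on real polynomials a \emph{rule of order $s$} if $\cL[1]=1$ and $\cL[z^j]=0$ for all $j\ge s$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\eta=2^{-\lambda}$ with $\lambda\ge2$.
\begin{enumerate}
\item[(a)] For $x\in(0,1)$, let
\[
s=\min\Bigl\{M+1,\ \Bigl\lceil\max\bigl\{4\lambda,\ \sqrt{24M\lambda x/(1-x)}\bigr\}\Bigr\rceil\Bigr\}.
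\]
Some rule of order $s$ satisfies $|\cL[z^b(1-z)^a]-x^b(1-x)^a|\le2\eta$ whenever $a+b\le M$.
\item[(b)] Let $s=\min\{M+1,\lceil\sqrt{35M\lambda}\,\rceil\}$. Some rule of order $s$ satisfies $|\cL[(1-z)^a]-\ind{a=0}|\le2\eta$ whenever $a\le M$.
\end{enumerate}
\end{lemma}

Take the rule from part (a), and put $\theta_{p,k}=\cL[z^k(1-z)^{p-k}]$. Then $|\theta_{p,k}|\le2$, and $\theta_{p,k}=0$ for $k\ge s$. Define the surrogate
\begin{equation}
\widetilde\Psi_t(A,B):=\cL[\Psi_t(A,B;\cdot)]=\sum_{J\subseteq[p],\ |J|<s}\theta_{p,|J|}\,r_t(B_J).
\label{eq:surrogate}
\end{equation}
By Lemma~\ref{lem:level}, $\Psi_t=1-\E_DP_D$. The rule is exact on $P_D=1$, which is the case whenever $D$ misses $A\cup B$. Hence
\begin{equation}
\bigl|\widetilde\Psi_t(A,B)-\Psi_t(A,B;x)\bigr|\le2\eta\,\bigl(r_t(A)+r_t(B)\bigr).
\label{eq:bias}
\end{equation}
For every $A$, the sum in~\eqref{eq:surrogate} uses only teams in
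\[
Q(B)=\{B'\in\cF:\ |B'\triangle B|<2s\},\qquad |Q(B)|\le K^{2s}.
\]

\subsection{OMD-Extrapolation Algorithm}

Given $\alpha$, set
\begin{equation}
x=\frac{2\kappa}{1+2\kappa},\qquad \eta=2^{-\Lambda},\qquad \gamma=\frac{\mu}{24},
\label{eq:params}
\end{equation}
and take $s$ and $\cL$ from Lemma~\ref{lem:extra}(a). We write $H$ for Shannon entropy.

\begin{algorithm}[H]\label{alg:main}
\caption{Online Mirror Descent with Extrapolated Exchanges}
\begin{enumerate}
\item \textbf{Input:} $\cF$, $T$, the parameters~\eqref{eq:params}, and the step size $\xi=K^{-2s}\sqrt{\gamma K/(2T)}$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $P_t$ maximize $\xi\sum_{t'<t}\langle P,g_{t'}\rangle+H(P)$ over distributions $P$ on $\cF$.
\item Consider the Markov chain on $\cF$ that moves from $B$ to $B_J$, where $A\sim P_t$ and $J$ contains each piece of $(A,B)$ independently with probability $x$. Let $\pi_t$ be a stationary distribution, and draw $B_t\sim\pi_t$.
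\item With probability $1-\gamma$, play $A_t=B_t$ and set $g_t=0$.
\item Otherwise, play a uniformly random $A_t\in Q(B_t)$ and observe $Y_t$. For each $A\in\cF$, set $g_t(A)=\gamma^{-1}|Q(B_t)|\,\theta_{p,|J|}\,Y_t$ if $A_t=(B_t)_J$ for some set $J$ of pieces of $(A,B_t)$, and $g_t(A)=0$ if there is no such $J$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The set $J$ in the last step is unique, because the pieces are disjoint and nonempty.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Reward and constraint guarantees}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cF$ be any quota family, and let $\kappa\in[1/M,M]$. Algorithm~\ref{alg:main} satisfies the quotas in every round. On every sum-max sequence,
\[
\cR_1^\alpha(T)\le\frac{21\,K^{2s+2}}{\sqrt T},
\qquad\text{where}\quad s\le1+4\Lambda+7\sqrt{M\kappa\Lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound does not depend on $N$ or on the quotas, and it needs no strict feasibility condition.

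\subsection{A matching lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cF$ be the one-per-role family, with $K\ge M^3$ a multiple of $M$, and let $\kappa\in[1/M,M]$. For every $T$ and every randomized learner that plays in $\cF$, there is a sum-max function $r$ such that, with $r_t=r$ for all $t$ and exact feedback,
\[
\cR_1^\alpha(T)\ge\frac{\mu}{15}-T\,K^{-\sqrt{M\kappa}/453}.
\]
The same bound holds for some sequence with $N=1$ and binary $V_t$.
\end{theorem}

Since the function is fixed and the feedback is exact, this is also a lower bound on feasible value queries. It extends to paths and spanning trees, because $\cF$ is the family of both in a chain of $M$ bundles of parallel edges.

A small case shows the mechanism. Hide a team $\{o_1,\dots,o_M\}$ with $o_j\in G_j$, and choose roles $j\ne j'$ at random. Let $D$ be $\{o_j\}$ or $\{o_j\}\cup(G_{j'}\setminus\{o_{j'}\})$, with equal probability. A feasible team with $k$ hidden experts earns
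\[
\frac12+\frac{k(k-1)}{2M(M-1)}.
\]
One hidden expert is invisible, because its gain exactly offsets the loss of the expert it displaces. This instance corresponds to the polynomial $z^2$. Appendix~\ref{app:lower} replaces $z^2$ by a polynomial that vanishes to order $\Omega(\sqrt{M\kappa})$, so that this many hidden experts are invisible together.

To state the resulting trade-off, let $T^\star(\alpha)$ be the least $T_0$ with the following property. For every quota family with parameters $K,M$ and every $T\ge T_0$, some learner guarantees $\cR_1^\alpha(T)\le\mu/30$. Let $\cR^\star(T)$ be the minimax value of the exact regret $\cR_1^1(T)$, for the worst quota family.

\begin{corollary}[The trade-off]\label{cor:main}
Let $K\ge M^3$ be a multiple of $M$.
\begin{enumerate}
\item[(a)] For every $\kappa\in[1/M,M]$,
\[
\frac{\sqrt{M\kappa}}{453}-2\ \le\ \log_KT^\star(\alpha)\ \le\ 28\sqrt{M\kappa\Lambda}+16\Lambda+16.
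\]
\item[(b)] Let $\chi=(\log_KT)^2/M$. There are absolute constants $C_1,C_2>0$ such that, whenever $\log_KT\le M/453-2$,
\[
\frac{C_1}{1+\chi}\ \le\ \cR^\star(T)\ \le\ \frac{C_2\log(2+\chi)}{1+\chi}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $1/\mu\le M$, $30M\le K^2$ and $630M\le K^4$. If $T<K^{\sqrt{M\kappa}/453-2}$, Theorem~\ref{thm:lower} gives regret above $\mu/30$. If $T\ge K^{4s+12}$, Theorem~\ref{thm:upper} gives regret at most $21K^{-4}\le\mu/30$.

(b) Note that $\cR_1^\alpha\le\cR_1^1\le\cR_1^\alpha+1/(2+\kappa)$. For the lower bound, take $\kappa=\max\{1,453^2(\log_KT+2)^2/M\}$. Then $\kappa\le M$ and $\kappa=O(1+\chi)$, and Theorem~\ref{thm:lower} gives regret at least $1/(30\kappa)$.

For the upper bound, take $\kappa=C_3\chi/\log(2+\chi)\le M$ with a small absolute constant $C_3$. If $\kappa<1$, the claim follows from $\cR_1^1\le1$. Otherwise the upper bound in (a) is $O(\sqrt{M\kappa\log(2\kappa)})$, which is at most $\log_KT$ when $C_3$ is small enough. The regret is then at most $2/\kappa$.
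\end{proof}

In particular, a polynomial horizon allows only the ratio $1/2+O(1/M)$. Every fixed ratio strictly between $1/2$ and $1$ takes $K^{\Theta(\sqrt M)}$ rounds, so the value $1-1/e$ has no special role here.

\subsection{Extension to long-run constraints}
\label{sec:longrun}

Under long-run constraints the learner may occasionally play small teams, and so it can extrapolate from $B=\emptyset$. This removes the factor $z^b$ and allows extrapolation all the way to $x=1$.

\begin{theorem}[Long-run constraints]\label{thm:long}
Let $\varepsilon,\gamma\in(0,1]$, let $\alpha=(1-\varepsilon)(1-\gamma)$, and let $s=\min\{M+1,\lceil\sqrt{35M\log_2(4/\varepsilon)}\,\rceil\}$.
\begin{enumerate}
\item[(a)] There is a learner such that, on every sum-max sequence,
\[
\cR_1^\alpha(T)\le(2K)^s\sqrt{\frac{2K}{\gamma T}},
\qquad
\cR_2(T)\le M\bar c\sqrt d\,\bigl(\gamma+T^{-1/2}\bigr).
\]
\item[(b)] Suppose that, for some $\rho>0$, a vector $q\in[\rho,1-\rho]^K$ satisfies $\sum_iq_i\le(1-\rho)M$ and $\sum_iq_ic_i\in S$. Then there is a learner with
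\[
\cR_1^\alpha(T)\le(2K)^s\sqrt{\frac{2K}{\gamma\rho T}},
\qquad
\cR_2(T)\le M\bar c\sqrt{d/T}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:long}. The condition in (b) follows from Assumption~1 of~\cite{ZH26}, with $q$ their benchmark distribution and $\rho$ their probability floor. Part (b) therefore keeps both of their $T^{-1/2}$ rates, with a larger coefficient, against any fixed fraction below one of the best feasible distribution over teams.

Part (a) separates the two forms of control. Suppose $\log_KT\le M$, and choose $\gamma=T^{-1/3}$ and $\log_2(4/\varepsilon)=\chi/(35\cdot24^2)$. If this gives $\varepsilon\le1$, then $s\le(\log_KT)/12$, and
\[
\cR_1^1(T)\le\varepsilon+T^{-1/3}+\sqrt{2K}\,T^{-1/6}=O\bigl(2^{-\chi/(35\cdot 24^2)}\bigr).
\]
So for the one-per-role quotas, the exact regret is exponentially small in $\chi$ if a vanishing fraction of rounds may violate them. It is at least $C_1/(1+\chi)$ if no round may.

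\section{Conclusion}

Under per-round two-sided quotas, the number of rounds needed to reach ratio $\alpha$ with sum-max rewards has exponent $\sqrt{M(2\alpha-1)/(1-\alpha)}$. The bounds match up to a constant for fixed $\alpha$, and up to a logarithmic factor as $\alpha$ approaches $1/2$ or $1$. We have not optimized the constants. Exact control of the quotas therefore has a statistical price that no way of generating teams can avoid.

Our lower bound relies on every role being filled in every round. It does not apply to long-run constraints or to a plain cardinality bound. In those models we prove only upper bounds, and we do not determine whether a polynomial horizon suffices to beat $1-1/e$ by a constant on all sum-max sequences.

\begin{thebibliography}{99}
\bibitem{BRS17} E.~Balkanski, A.~Rubinstein, and Y.~Singer. The limitations of optimization from samples. \emph{STOC}, 2017.
\bibitem{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
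\bibitem{BE97} P.~Borwein and T.~Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \emph{Indiana Univ. Math. J.}, 46, 1997.
\bibitem{BEK99} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.
\bibitem{BT13} M.~Bun and J.~Thaler. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. \emph{ICALP}, 2013.
\bibitem{CH12} D.~Chakrabarty and Z.~Huang. Testing coverage functions. \emph{ICALP}, 2012.
\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{FT17} U.~Feige and M.~Tennenholtz. Optimization with uniform size queries. \emph{Algorithmica}, 2017.
\bibitem{HS16} T.~Horel and Y.~Singer. Maximization of approximately submodular functions. \emph{NeurIPS}, 2016.
\bibitem{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion--exclusion: exact and approximate. \emph{Combinatorica}, 16, 1996.
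\bibitem{LN90} N.~Linial and N.~Nisan. Approximate inclusion--exclusion. \emph{Combinatorica}, 10, 1990.
\bibitem{NT26} I.~Nikolaou and E.~Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
\bibitem{Orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213.
\bibitem{PRVC24} S.~Pasteris, A.~Rumi, F.~Vitale, and N.~Cesa-Bianchi. Sum-max submodular bandits. \emph{AISTATS}, 2024.
\bibitem{PA27} M.~Pedramfar and V.~Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
\bibitem{QA26} C.~J. Quinn and V.~Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
\bibitem{SJR16} M.~Simchowitz, K.~Jamieson, and B.~Recht. Best-of-$K$ bandits. \emph{COLT}, 2016.
\bibitem{Spalek08} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516.
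\bibitem{Thomee65} V.~Thom\'ee. Stability of difference schemes in the maximum-norm. \emph{J. Differential Equations}, 1, 1965.
\bibitem{WZ26} Z.~Wan and Z.~Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627.
\bibitem{ZH26} Q.~Zhou and Y.~Huang. Multinomial subset routing with sum-max rewards and operational constraints. arXiv preprint, August 2026.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:level}}
For $\tau>0$, let $D_{k,\tau}=\{i:V_{k,i}\ge\tau\}$. Then $r(A)=\sum_k\int_0^\infty\ind{A\cap D_{k,\tau}\ne\emptyset}\,d\tau$. The pairs $(k,\tau)$ with $D_{k,\tau}\ne\emptyset$ have total measure $r([K])\le1$. Placing the remaining mass on $\emptyset$ gives the law of $D$. Conversely, given a random set $D$, use one skill for each $D'\subseteq[K]$, with $V_{D',i}=\Pr(D=D')\,\ind{i\in D'}$. \qed

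\subsection{Proof of Lemma~\ref{lem:exchange}}
Within each group, pair elements of $A\setminus B$ with elements of $B\setminus A$ for as long as possible. The unpaired elements of a group then all come from the same team. Next, pair the remaining elements of $A\setminus B$ with the remaining elements of $B\setminus A$, across groups, for as long as possible. Whatever is left comes from one team and forms singleton pieces. This gives $p=\max\{|A\setminus B|,|B\setminus A|\}\le M$.

Pairs inside a group do not change its count, and all other pieces that meet the group change its count in the same direction. So $|B_J\cap G_j|$ lies between $|B\cap G_j|$ and $|A\cap G_j|$. Only singletons change the size, so $|B_J|$ lies between $|B|$ and $|A|$. Hence $B_J\in\cF$.

If $D$ meets $A\cap B$, or contains both elements of a pair, then $P_D=0$. Otherwise the elements of $D\cap(A\cup B)$ lie in distinct pieces. The team $B_J$ then misses $D$ exactly when $J$ omits the $a$ pieces that meet $A\cap D$ and contains the $b$ pieces that meet $B\cap D$. This has probability $z^b(1-z)^a$.

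By Lemma~\ref{lem:level}, inequality~\eqref{eq:progress} follows from
\[
1-P_D(x)\ge x\,\ind{A\cap D\ne\emptyset}+(1-x)^2\,\ind{B\cap D\ne\emptyset}.
\]
This is trivial if $D$ misses both teams. If $D$ meets only $A$, then $P_D(x)\le1-x$. If it meets only $B$, then $P_D(x)\le x$. If it meets both, then $P_D(x)\le x(1-x)$, and $1-x(1-x)=x+(1-x)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:extra}}
Put $x=1$ in part (b). If $s=M+1$, the rule with $\cL[z^j]=x^j$ for $j\le M$ is exact. We may therefore assume $2\le s\le M$.

For a real array $\nu$ indexed by pairs with $a+b\le M$, let $P_\nu(z)=\sum\nu_{ab}z^b(1-z)^a$. In part (b) only indices with $b=0$ are used. We first show that
\begin{equation}
\|\nu\|_1\le1\ \text{ and }\ z^s\mid P_\nu\quad\Longrightarrow\quad|P_\nu(x)|\le\eta.
\label{eq:flat}
\end{equation}

\textbf{Step 1: smallness near zero.}
The coefficient of $z^j$ in $z^b(1-z)^a$ has absolute value at most $\binom{a+b}j\le(eM/j)^j$. Let $\varrho=s/(2eM)$. For complex $z$ with $|z|\le\varrho$,
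\[
|P_\nu(z)|\le\sum_{j\ge s}(eM\varrho/j)^j\le2^{1-s}\le2^{-s/2}.
\]

\textbf{Step 2: propagation in part (a).}
Substitute $z=1/(1+\zeta)$. If $\operatorname{Re}\zeta\ge0$, then $|z|\le1$ and $|1-z|\le1$. So $P_\nu(1/(1+\zeta))$ is analytic and bounded by $1$ on the closed right half-plane. At $\zeta=iy$ with $|y|\ge1/\varrho$, it is bounded by $2^{-s/2}$.

The point $z=x$ corresponds to $\zeta_0=(1-x)/x$. The Poisson kernel at $\zeta_0$ gives the set $\{|y|\ge1/\varrho\}$ mass
\[
\frac2\pi\arctan(\varrho\zeta_0)\ge\frac12\min\{1,\varrho\zeta_0\}.
\]
The log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Hence
\[
\log_2|P_\nu(x)|\le-\min\Bigl\{\frac s4,\ \frac{s^2(1-x)}{8eMx}\Bigr\}\le-\lambda,
\]
where we used $8e\le24$.

\textbf{Step 3: propagation in part (b).}
Here $|P_\nu|\le1$ on the circle $z=1-e^{i\vartheta}$, and $|P_\nu|\le2^{-s/2}$ on its arc $|\vartheta|\le\varrho$. The sub-mean-value inequality at the centre gives
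\[
\log_2|P_\nu(1)|\le-\frac s2\cdot\frac\varrho\pi=-\frac{s^2}{4e\pi M}\le-\lambda,
\]
since $4e\pi\le35$. This proves~\eqref{eq:flat}.

\textbf{Step 4: duality.}
By~\eqref{eq:flat}, the functional $\nu\mapsto P_\nu(x)$ has norm at most $\eta$ on the subspace $\{\nu:z^s\mid P_\nu\}$ of $\ell_1$. By the Hahn--Banach theorem, this restriction has an extension $\phi$ to all arrays with norm at most $\eta$. The difference $P_\nu(x)-\phi(\nu)$ vanishes on the subspace, so it is a linear combination of the first $s$ coefficients of $P_\nu$. Call this combination $\cL_0[P_\nu]$. It has error at most $\eta$ on each $z^b(1-z)^a$, and in particular $|\cL_0[1]-1|\le\eta$. The rule $\cL[P]=\cL_0[P]+(1-\cL_0[1])P(0)$ has order $s$ and error at most $2\eta$. \qed

\subsection{Mirror descent}

\begin{lemma}\label{lem:omd}
Let $\mathcal C$ be a nonempty compact convex set of distributions on subsets of $[K]$, and let $P_t$ maximize $\xi\sum_{t'<t}\langle P,g_{t'}\rangle+H(P)$ over $\mathcal C$. Suppose $\E\|g_t\|_\infty^2\le\sigma^2$ and $\xi=\sqrt{2K/(\sigma^2T)}$. Then every fixed $P^\star\in\mathcal C$ satisfies
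\[
\E\sum_{t=1}^T\langle P^\star-P_t,g_t\rangle\le\sigma\sqrt{2KT}.
\]
\end{lemma}
\begin{proof}
The function $-H$ is $1$-strongly convex in $\ell_1$, and its range has length at most $K$. The standard bound for lazy mirror descent, or follow-the-regularized-leader~\cite[Chapter~7]{Orabona}, is therefore $K/\xi+\frac\xi2\sum_t\|g_t\|_\infty^2$ on every sample path. Take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Every played team lies in $\cF$ by construction. The bound on $s$ follows from $x/(1-x)=2\kappa$. Let $A^\star$ be an optimal team, and let $U=\sum_t\E\,r_t(B_t)$. The learner's expected total reward is at least $(1-\gamma)U$.

\textbf{Step 1: the estimator.}
Given the past and $B_t$, equation~\eqref{eq:surrogate} shows that $g_t(A)$ has mean $\widetilde\Psi_t(A,B_t)$. Also, $\|g_t\|_\infty\le2K^{2s}/\gamma$, and $g_t=0$ with probability at least $1-\gamma$. Lemma~\ref{lem:omd} with $\sigma^2=4K^{4s}/\gamma$ gives
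\begin{equation}
\sum_t\E\,\widetilde\Psi_t(A^\star,B_t)\le\sum_t\E\,\E_{A\sim P_t}\widetilde\Psi_t(A,B_t)+\Gamma,
\qquad\Gamma=K^{2s}\sqrt{8KT/\gamma}.
\label{eq:omd}
\end{equation}

\textbf{Step 2: stationarity.}
Condition on the past, and draw $A\sim P_t$ independently of $B_t\sim\pi_t$. Since $\pi_t$ is stationary, $\E\,\Psi_t(A,B_t;x)=\E\,r_t(B_t)$. Together with~\eqref{eq:progress}, this gives $\E\,r_t(A)\le(2-x)\,\E\,r_t(B_t)$. By~\eqref{eq:bias}, the right side of~\eqref{eq:omd} is therefore at most $(1+6\eta)U+\Gamma$.

\textbf{Step 3: the comparator.}
By~\eqref{eq:progress} and~\eqref{eq:bias}, the left side of~\eqref{eq:omd} is at least $(x-2\eta)\,T\,\OPT+((1-x)^2-2\eta)\,U$. Hence
\begin{equation}
(x-2\eta)\,T\,\OPT\le\bigl(x(2-x)+8\eta\bigr)U+\Gamma.
\label{eq:aggregate}
\end{equation}

\textbf{Step 4: the parameters.}
Let $\alpha'=1/(2-x)$ and
\[
\Delta=\alpha'-\alpha=\frac{\kappa}{(2+\kappa)(2+2\kappa)}\ge\frac\mu{12}.
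\]
We have $x\ge2\mu/3$, $\eta=\mu^2/512\le x\Delta/20$ and $\gamma\le\Delta/2$. Dividing~\eqref{eq:aggregate} by $x$ and using $2-x\ge1$,
\[
U\ge\frac{1-\Delta/10}{2-x+2\Delta/5}\,T\,\OPT-\frac\Gamma x
\ge\alpha'\Bigl(1-\frac\Delta2\Bigr)T\,\OPT-\frac\Gamma x.
\]
Since $(1-\gamma)(1-\Delta/2)\alpha'\ge\alpha'-\Delta=\alpha$, we get $T\,\cR_1^\alpha(T)\le\Gamma/x$. Finally, $1/\mu\le M\le K$ gives
\[
\frac\Gamma x\le\frac3{2\mu}K^{2s}\sqrt{192KT/\mu}\le21K^{2s+2}\sqrt T. \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use polynomials $F(z,y)=\sum\nu_{ab}z^by^a$ in two formal variables, where $y$ will be replaced by $1-z$. Define
\[
|F|_0=\sum|\nu_{ab}|,\qquad |F|_1=\sum(a+b)\,|\nu_{ab}|.
\]
Both are subadditive, and
\begin{equation}
|FF'|_0\le|F|_0|F'|_0,\qquad |FF'|_1\le|F|_1|F'|_0+|F|_0|F'|_1.
\label{eq:product}
\end{equation}
Call $F$ \emph{$s$-flat} if its total degree is at most $M$, $F(1,0)=1$, and $z^s$ divides $F(z,1-z)$.

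\subsection{From flat polynomials to hard instances}

\begin{lemma}\label{lem:instance}
Let $F$ be $s$-flat, with $s\ge1$ and $|F|_1\le W$. There is a number $v$ with the following property. For every team $O\in\cF$, some sum-max function $r^O$ satisfies $r^O(O)=v+1/W$, and $r^O(A)=v$ for all $A\in\cF$ with $|A\cap O|<s$.
\end{lemma}
\begin{proof}
Write $\Xi(z)=F(z,1-z)$.

\textbf{Step 1: removing signs.}
If $f_1,\dots,f_n\in\{z,1-z\}$, then
\[
-f_1\cdots f_n=-1+\sum_{i=1}^nf_1\cdots f_{i-1}(1-f_i).
\]
The sum consists of $n$ products of the same kind, each of degree at most $n$. Apply this identity to every nonconstant term of $-\Xi=-\sum\nu_{ab}z^b(1-z)^a$ that has $\nu_{ab}>0$. We obtain a constant $v_0$ and weights $w_{ab}\ge0$, supported on $a+b\le M$, such that
\[
\sum w_{ab}\,z^b(1-z)^a=v_0-\Xi(z),\qquad\sum w_{ab}\le|F|_1\le W.
\]
By increasing $w_{00}$ and $v_0$ equally, we may assume $\sum w_{ab}=W$. Set $v=1-v_0/W$.

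\textbf{Step 2: the reward.}
Let $O=\{o_1,\dots,o_M\}$ with $o_j\in G_j$. Draw $(a,b)$ with probability $w_{ab}/W$. Then draw disjoint sets $I,I'\subseteq[M]$ of sizes $a$ and $b$ uniformly at random. Put
\[
D=\{o_j:j\in I\}\ \cup\ \bigcup_{j\in I'}\bigl(G_j\setminus\{o_j\}\bigr),
\qquad r^O(A)=\Pr(A\cap D\ne\emptyset).
\]
This function is sum-max by Lemma~\ref{lem:level}.

\textbf{Step 3: its values on feasible teams.}
For $A\in\cF$, let $J=\{j:o_j\in A\}$. Since $A$ has exactly one member in each group, it misses $D$ exactly when $I\cap J=\emptyset$ and $I'\subseteq J$. By symmetry, $r^O(A)=f(|J|)$ for a function $f$ that does not depend on $O$. Averaging over a set $J$ that contains each role independently with probability $z$ gives
\[
\sum_{k=0}^M\binom Mkz^k(1-z)^{M-k}\bigl(f(k)-v\bigr)=\frac{\Xi(z)}W.
\]
The order of vanishing of the left side at $0$ is the least $k$ with $f(k)\ne v$. Hence $f(k)=v$ for $k<s$. Setting $z=1$ gives $f(M)=v+1/W$.
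\end{proof}

\subsection{Construction of flat polynomials}

\begin{lemma}\label{lem:flat}
For every $\kappa\in[1/M,M]$ there is an $s$-flat polynomial $F$ with $|F|_1\le2+\kappa/2$ and $s\ge\sqrt{M\kappa}/151$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a small perturbation of $z^2$.}
Fix integers $L\ge7$ and $h\ge0$. Let $Z=\{0,1,2\}\cup Z'$ with $Z'=\{Lj^2:1\le j\le h\}$, and define
\[
\omega_a=\frac{\prod_{a'\in Z\setminus\{0\}}(-a')}{\prod_{a'\in Z\setminus\{a\}}(a-a')}\quad(a\in Z),
\qquad
\varphi(z)=\sum_{a\in Z}\omega_a(1-z)^a.
\]
Then $\varphi(1)=\omega_0=1$. The $\omega_a$ are proportional to the weights of the divided difference on the $h+3$ nodes of $Z$. So $\sum_a\omega_a\binom aj=0$ for $j\le h+1$, and $z^{h+2}$ divides $\varphi$.

Direct substitution gives
\[
\omega_1=-2\prod_{j=1}^h\Bigl(1-\frac1{Lj^2}\Bigr)^{-1}=:-2-\delta_1,
\qquad
\omega_2=\prod_{j=1}^h\Bigl(1-\frac2{Lj^2}\Bigr)^{-1}=:1+\delta_2.
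\]
For nonnegative $t_j$ with $\sum t_j\le1/2$, we have $\prod(1-t_j)^{-1}\le1+2\sum t_j$. Since $\sum j^{-2}<1.65$, this gives $0\le\delta_1,\delta_2\le7/L$.

For $a=Lj^2$, the identity $\prod_{i\in[h],\,i\ne j}|j^2-i^2|=(h-j)!\,(h+j)!/(2j^2)$ gives
\[
|\omega_a|=\frac4{(a-1)(a-2)}\cdot\frac{(h!)^2}{(h-j)!\,(h+j)!}\le\frac8{a^2}.
\]
Thus $\sum_{a\in Z'}a|\omega_a|\le14/L$. Since $z^2=1-2(1-z)+(1-z)^2$, we have $\varphi(z)=F_0(z,1-z)$, where
\begin{equation}
F_0=z^2-\delta_1y+\delta_2y^2+\sum_{a\in Z'}\omega_ay^a,
\qquad |F_0|_1\le2+\frac{35}L.
\label{eq:F0}
\end{equation}

\textbf{Step 2: the case $\kappa<812$.}
Take $L=\max\{7,\lceil70/\kappa\rceil\}$, $h=\lfloor\sqrt{M/L}\rfloor$ and $F=F_0$. The degree is at most $\max\{2,Lh^2\}\le M$, and $|F|_1\le2+\kappa/2$. Since $L\le5684/\kappa$, the order is at least $h+2\ge\sqrt{M/L}\ge\sqrt{M\kappa}/76$.

\textbf{Step 3: powers, for $\kappa\ge812$.}
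Take $L=7$, $n=\lfloor\kappa/812\rfloor$ and $h=\lfloor\sqrt{M/(14n)}\rfloor$. Since $\kappa\le M$, we have $h\ge1$. The power $\varphi^n$ vanishes to a sufficiently high order, but expanding it directly gives exponentially large coefficients. We control them with a binomial factor. Let $\beta(z)=(1+z)/2$, and define
\begin{gather*}
\psi=(1-\delta_1)z^2+\delta_1z^3,\qquad
R=-\delta_1(1+z)+\delta_2+\sum_{a\in Z'}\omega_ay^{a-2},\\
U_j=(1-z)^{2j}\beta(z)^{200n},\qquad
F=\sum_{j=0}^n\binom nj\psi^{n-j}R^jU_j.
\end{gather*}
Here $U_j$ is expanded in powers of $z$ alone. By~\eqref{eq:F0}, $\varphi=\psi+(1-z)^2R(z,1-z)$. Hence
\[
F(z,1-z)=\varphi(z)^n\beta(z)^{200n}.
\]
This equals $1$ at $z=1$. Since $n\ge\kappa/1624$, it vanishes at $0$ to order at least
\[
n(h+2)\ge\sqrt{Mn/14}\ge\sqrt{M\kappa}/151.
\]
The $j$th term of $F$ has degree at most
\[
3(n-j)+j(7h^2-2)+2j+200n\le7h^2n+200n\le M.
\]

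\textbf{Step 4: the size of the coefficients.}
With $L=7$, Step~1 gives $|\psi|_0=1$, $|\psi|_1\le3$, $|R|_0\le4$ and $|R|_1\le4$. Also $|U_j|_1\le(2j+200n)|U_j|_0$. By~\eqref{eq:product},
\[
|\psi^{n-j}R^jU_j|_1\le\bigl(3(n-j)+j+2j+200n\bigr)\,4^j|U_j|_0=203n\cdot4^j|U_j|_0.
\]
The coefficients of $\beta^k$ are unimodal and at most $(k+1)^{-1/2}$. Therefore $|(1-z)\beta^k|_0\le2/\sqr{k+1}$.

We have $|U_0|_0=1$. For $j\ge1$, put $k=\lfloor100n/j\rfloor$ and write $U_j=((1-z)\beta^k)^{2j}\beta^{200n-2jk}$. Then
\[
|U_j|_0\le\Bigl(\frac4{k+1}\Bigr)^j\le\Bigl(\frac j{25n}\Bigr)^j.
\]
Using $\binom nj\le(en/j)^j$, we conclude that
\[
|F|_1\le203n\sum_{j\ge0}(4e/25)^j\le406n\le\kappa/2. \qedhere
\]
\end{proof}

\subsection{Completing the proof}

Take $F$ and $s$ from Lemma~\ref{lem:flat}, and apply Lemma~\ref{lem:instance} with $W=2+\kappa/2$. Draw $O$ uniformly from $\cF$, and let $r_t=r^O$. For a fixed $A\in\cF$, the assumption $K\ge M^3$ gives
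\[
\Pr(|A\cap O|\ge s)\le\binom Ms\Bigl(\frac MK\Bigr)^s\le\Bigl(\frac{M^2}K\Bigr)^s\le K^{-s/3}.
\]
Consider a reference run of the learner, with the same internal randomness, in which every observation equals $v$. Its teams are independent of $O$. With probability at least $1-TK^{-s/3}$, each of them meets $O$ in fewer than $s$ experts. On this event the true run coincides with the reference run, by induction on $t$, and earns $v$ in every round. The expected average reward is therefore at most $v+TK^{-s/3}$.

Since $v+1/W\le\OPT\le1$,
\[
\E_O\,\cR_1^\alpha(T)\ge\frac1W-(1-\alpha)-TK^{-s/3}
=\frac{\kappa}{(4+\kappa)(2+\kappa)}-TK^{-s/3}.
\]
The fraction is at least $\mu/15$, and $s/3\ge\sqrt{M\kappa}/453$. Some fixed $O$ attains at least this average, which proves the first claim.

For the second claim, draw $D_1,\dots,D_T$ independently from the law that defines $r^O$, and let $r_t(A)=\ind{A\cap D_t\ne\emptyset}$. This reward has $N=1$ and binary $V_t$. Given $O$, the past and $A_t$, the observation is Bernoulli with mean $r^O(A_t)$. Couple the learner to a reference run with independent Bernoulli$(v)$ observations. The same argument bounds the expected average reward by $v+TK^{-s/3}$, while $v+1/W\le\E\,\OPT\le1$. Some fixed sequence therefore satisfies the bound. \qed

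\section{Long-Run Algorithm and Proof of Theorem~\ref{thm:long}}
\label{app:long}

\textbf{Step 1: the surrogate.}
Take the rule $\cL$ from Lemma~\ref{lem:extra}(b) with $\eta=\varepsilon/4$, and put $\theta_{p,k}=\cL[z^k(1-z)^{p-k}]$. Expanding $z^k=(1-(1-z))^k$ gives $|\theta_{p,k}|\le2^{k+1}\le2^s$ for $k<s$. Define
\[
\widetilde r_t(A)=\sum_{J\subseteq A,\ |J|<s}\theta_{|A|,|J|}\,r_t(J).
\]
A subset that keeps each member of $A$ independently with probability $z$ misses $D$ with probability $(1-z)^{|A\cap D|}$. Hence $\widetilde r_t(A)=1-\E_D\,\cL[(1-z)^{|A\cap D|}]$, and $|\widetilde r_t(A)-r_t(A)|\le2\eta\,r_t(A)$.

\textbf{Step 2: the learner.}
Let $Q$ be the family of sets of size less than $s$, so that $|Q|\le K^s$. Compute $P_t$ as in Lemma~\ref{lem:omd}, with $\mathcal C=\mathcal P$. With probability $1-\gamma$, play $A_t\sim P_t$ and set $g_t=0$. Otherwise play a uniformly random $J\in Q$ and set
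\[
g_t(A)=\gamma^{-1}|Q|\,\theta_{|A|,|J|}\,Y_t\quad\text{if }J\subseteq A,\qquad g_t(A)=0\quad\text{otherwise}.
\]
Then $g_t$ has conditional mean $\widetilde r_t$, and $\E\|g_t\|_\infty^2\le(2K)^{2s}/\gamma$.

\textbf{Step 3: reward.}
Let $U=\sum_t\E\langle P_t,r_t\rangle$. Lemma~\ref{lem:omd} gives
\[
(1+2\eta)\,U\ge(1-2\eta)\,T\,\OPT-(2K)^s\sqrt{2KT/\gamma}.
\]
The expected total reward is at least $(1-\gamma)U$, and $(1-2\eta)/(1+2\eta)\ge1-\varepsilon$. This proves the reward bound in (a).

\textbf{Step 4: constraints.}
All costs $\ell_t$ lie in $[0,M\bar c]^d$, and $P_t\in\mathcal P$. So the conditional mean of $\ell_t$ is within $\gamma M\bar c\sqrt d$ of the convex set $S$. The centred costs are martingale differences with second moment at most $M^2\bar c^2d$. Their average has expected norm at most $M\bar c\sqrt{d/T}$, which completes (a).

\textbf{Step 5: feasible exploration.}
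Under the condition in (b), for each $J\in Q$ the vector $q^J=(q-\rho\mathbf 1_J)/(1-\rho)$ lies in $[0,1]^K$ and has sum at most $M$. The polytope defined by these conditions has the indicator vectors of teams as its vertices. So $q^J$ is the vector of marginals of some distribution over teams.

In an exploration round, draw $J$ as before. With probability $\rho$, play $J$ and use the estimator of Step~2 divided by $\rho$. Otherwise play a random team with marginals $q^J$ and set $g_t=0$. Exploration now has marginals $q$, so the conditional mean of every $\ell_t$ lies in $S$. The estimator remains unbiased, and its second-moment bound grows by the factor $1/\rho$. Steps~3 and~4 then give (b). \qed

\end{document}
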